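# An Interval Map that No Finite-Dimensional Analytic Driven System Causally Embeds

Claude

*Autonomous unpublished manuscript*

This paper examines how far the causal embedding theorem of Manjunath and de Clercq extends beyond homeomorphisms. We prove three things. (i) An explicit continuous, Lebesgue measure preserving map of an interval is not causally embedded by any finite-dimensional real-analytic driven system with the unique solution property. This excludes tanh recurrent networks of every size. (ii) Every continuous surjection of a compact subset of $\mathbb R^d$ with totally disconnected fibres, this map included, is causally embedded by a $C^\infty$ driven system of dimension $2d+1$ chosen for it. (iii) The map in (i) can have a modulus of continuity arbitrarily close to Lipschitz, but it cannot be Lipschitz.

## 1 Motivation

A driven system fed with an orbit of a map $T$ summarizes the left-infinite history of that orbit in its current state. Manjunath and de Clercq [1] say that the system *causally embeds* $T$ when two successive states retain the whole history. The coordinates of these states then form a finite faithful set of observables for the Koopman operator of the inverse-limit system. They prove that two mild conditions on the driven system suffice when $T$ is a homeomorphism. In that case the present input already determines the history. For non-invertible maps, where there is something to remember, they prove a semi-conjugacy.

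The discussion after Definition 3 in [1] suggests that the same two conditions give an embedding for every map. The memoryless system $g(u,x)=u$ shows that they do not. The substantial question is whether *some* driven system embeds a given map, if its dimension and its parameters may be chosen with full knowledge of that map.

Earlier work leaves this question open. The embedding theorems for reservoirs in [3, 4], and in the recent paper [5], concern diffeomorphisms and flows. Topology offers no obstruction, since the inverse limit of any interval map is an attractor of a planar homeomorphism [6] (see [7] for polyhedra). Smooth realizations are known for particular maps [8, 9], but these constructions are not input-driven. On the negative side, fat baker's transformations and fat solenoids [10, 11] show that a *given* linear filter can confuse histories of an expanding map. That failure disappears when the filter is given a stronger contraction and a suitable input function.

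We construct one map for which the failure cannot be repaired within the analytic class, in any finite dimension. Beyond the unique solution property, we assume no contraction rate and no condition on Jacobians. For each such system, every history in an open dense set of full measure shares its states with a continuum of other histories (Theorem 2). Yet three state variables suffice for the same map if the driven system need only be $C^\infty$ (Theorem 3). Theorem 3 also covers the logistic and Pomeau–Manneville maps used in the experiments of [1].

Several ingredients have classical sources. The map is a sparse variant of a coordinate of Peano's curve [12]. We produce histories by pushing an error ever further into the past, as is done for expansions in non-integer bases [13] and for blenders [14]. Working at points of maximal rank is standard in control theory [15]. Theorem 3 is a smooth, recursive counterpart of Eilenberg's theorem that a zero-dimensional map of a compactum to a $d$-dimensional space can be completed to an embedding by $d+1$ functions (see [16]). The main new step is Lemma 2, which finds an orbit of the fixed map along which an arbitrary analytic system stays uniformly non-degenerate.

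## 2 Preliminaries

Let $U\subset\mathbb R^d$ be compact and let $T:U\to U$ be surjective. The space $\overleftarrow U$ of sequences $u=(\ldots,u_{-2},u_{-1})$ in $U$ is compact in the metric $\sum_k2^{-k}|u_{-k}-v_{-k}|$. We call $u_{-k}$ the entry at *depth* $k$, and write $ru=(\ldots,u_{-3},u_{-2})$. The *inverse-limit system* is

$$\widehat U_T=\{u\in\overleftarrow U: Tu_{-k-1}=u_{-k}\text{ for all }k\ge1\},\qquad \widehat Tu=(\ldots,u_{-1},Tu_{-1}).$$

Its points are *histories*. If $T$ is continuous, then $\widehat U_T$ is compact and $\widehat T$ is a homeomorphism with inverse $r$.

A *driven system of dimension $N$* is a continuous map $g:U\times X\to X$, where $X\subset\mathbb R^N$ is compact. It is *analytic* (or *smooth*) if it extends to a real-analytic (or $C^\infty$) map on a neighbourhood of $U\times X$. The recurrent networks

$$g(u,x)=(1-a)x+a\,\overline{\tanh}(Au+\alpha Bx)$$

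of [1] are analytic, as are gated networks built from tanh and the logistic sigmoid.

We say $g$ is *SI-invertible* if each $g(\cdot,x)$ is injective. It has the *unique solution property* (USP) if, for every input $\{u_n\}_{n\in\mathbb Z}$ in $U$, exactly one sequence $\{x_n\}_{n\in\mathbb Z}$ in $X$ satisfies $x_{n+1}=g(u_n,x_n)$. In that case $x_0=h(\ldots,u_{-2},u_{-1})$ for a continuous map $h:\overleftarrow U\to X$, the universal semi-conjugacy ([1, Theorem 2], [2]). It satisfies

$$h(u)=g(u_{-1},h(ru)).\tag{1}$$

Put $H_2(u)=(h(ru),h(u))$ and $Y_T=H_2(\widehat U_T)$.

**Definition 1.** A driven system with the USP *causally embeds* $(U,T)$ if $H_2$ embeds $\widehat U_T$ in $X\times X$. Two histories $u,v$ are *merged* if $u_{-1}=v_{-1}$ and $H_2(u)=H_2(v)$.

By (1), if two histories have the same last entry and the same value of $h$, then their images under $\widehat T^n$ are merged for all $n\ge1$. In particular, recording any fixed number of successive states in place of two does not restore injectivity.

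**Theorem 1. (Causal Embedding Theorem [1, Theorem 4].)** *If $g$ is SI-invertible and has the USP, then there is a map $G_T:Y_T\to Y_T$ with $G_T\circ H_2=H_2\circ\widehat T$. If $T$ is a homeomorphism, then $g$ causally embeds $(U,T)$.*

## 3 A Map that Deletes Digits

In Sections 3–5 we take $U=[-\frac12,\frac12]$. Divide $U$ into $5^i$ closed intervals of equal length, called *$i$-cells*. Each $x\in U$ has an expansion $x=\sum_{i\ge1}a_i5^{-i}$ with digits $a_i\in\{-2,\ldots,2\}$. The first $i$ digits give the centre of an $i$-cell containing $x$, and we say that they *name* this cell.

Choose integers $p_1=0$ and $p_{j+1}>p_j+j$, for example $p_j=j^3-1$. Put

$$S_j=\{p_j+1,\ldots,p_j+j\},\qquad S=\bigcup_jS_j,\qquad \ell_j=1+\cdots+j.$$

Let $\kappa(1)<\kappa(2)<\cdots$ enumerate the positive integers outside $S$. Counting the elements of $S$ below $\kappa(i)$ gives

$$\kappa(i)\ge i+j\quad\text{for }i>p_j.\tag{2}$$

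In particular $\kappa(i)>i$, so every positive integer equals $\kappa^l(i)$ for exactly one $i\in S$ and one $l\ge0$.

A point of the $p_j$-cell with centre $c$ can be written as $c+5^{-p_j-j}(M+y)$, where $M$ is an integer, $|M|\le(5^j-1)/2$ and $y\in U$. Define

$$Z_j\big(c+5^{-p_j-j}(M+y)\big)=c+(-1)^M5^{-p_j}y.$$

This is a zigzag of each $p_j$-cell onto itself with $5^j$ affine branches. It fixes the endpoints of the cell because $(5^j-1)/2$ is even, so it is continuous on $U$.

The map $T_j=Z_1\circ\cdots\circ Z_j$ is $5^{\ell_j}$-Lipschitz, and all later zigzags preserve every $p_{j+1}$-cell. Hence

$$\|T_{j'}-T_j\|_\infty\le5^{\ell_j-p_{j+1}}\le5^{-j}\qquad(j'>j).\tag{3}$$

So the $T_j$ converge uniformly to a continuous surjection. Until the end of Section 5, $T$ denotes this limit.

**Lemma 1.**

*(a) If $x$ has digits $a_i$, then $Tx$ has digits $\pm a_{\kappa(i)}$. The sign is positive exactly when $\sum_{l\in S,\ l<\kappa(i)}a_l$ is even.*

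*(b) Let $I$ be the $p_j$-cell named by the digits of $x$. Then $T(I)$ contains the $p_j$-cell named by the digits of $Tx$ in (a), and $T(J)=T(I)$ for every $(p_j+j)$-cell $J\subset I$.*

*(c) $T$ preserves Lebesgue measure and is ergodic. Its fibres are totally disconnected.*

*(d) Let $\omega:(0,1]\to[1,\infty)$ satisfy $\omega(t)\to\infty$ as $t\to0$. If $p_j$ grows fast enough, then $|Tx-Ty|\le15\,t\,\omega(t)$ for $t=|x-y|>0$.*

**Proof.** (a) The map $Z_j$ deletes the digits in $S_j$ and multiplies all later digits by $(-1)^M$. Since $5$ is odd, $M$ has the parity of the sum of the deleted digits. Compose and pass to the limit.

(b) Every $Z_{j'}$ with $j'>j$ maps $J$ onto itself, and $Z_j(J)=I$. Hence $T_{j'}(J)=T_{j-1}(I)$ for $j'\ge j$, where $T_0$ is the identity. By uniform convergence $T(J)=T_{j-1}(I)$. This set does not depend on $J$, so it equals $T(I)$. It is the cell named by the first $p_j-\ell_{j-1}$ digits of $Tx$.

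(c) Under Lebesgue measure the digits are independent and uniform. Let $D(x)=(a_i)_{i\in S}$. By (a), $Tx$ is uniformly distributed and independent of $D(x)$. Thus $D(x),D(Tx),\ldots$ are independent and identically distributed. They determine the digit of $x$ at each position $\kappa^l(i)$, sign included. So $T$ is isomorphic to a one-sided Bernoulli shift. Its fibres have measure zero and therefore contain no interval.

(d) If $5^{-p_{j+1}}<t\le5^{-p_j}$, then (3) gives $|Tx-Ty|\le3\cdot5^{\ell_j}t$. For $j\ge2$, choose $p_j$ so that $\omega\ge5^{\ell_j}$ on $(0,5^{-p_j}]$. ■

For $p_j=j^3-1$, the last estimate shows that $T$ is Hölder with every exponent below $1$.

Even digits cause no sign changes, and this supplies explicit orbits. Let $b_{i,t}\in\{0,2\}$ for $i\in S$ and $t\in\mathbb Z$. Suppose that $b_{i,\cdot}\equiv0$ for $i=1$ and for all but finitely many $i$. Set

$$w_t=\sum_{i\in S}\sum_{l\ge0}b_{i,t+l}\,5^{-\kappa^l(i)}.\tag{4}$$

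Then $w_t\in[0,\frac1{10}]$, and $Tw_t=w_{t+1}$ by Lemma 1(a). We call $w$ a *simple orbit* and write $w^t=(\ldots,w_{t-2},w_{t-1})$.

## 4 Analytic Driven Systems: Non-Degenerate Orbits

Fix an analytic driven system $g$ on $U$ with the USP. Call $F:\overleftarrow U\to\mathbb R$ *admissible* if

$$F(u)=f(u_{-1},\ldots,u_{-n},h(r^nu))$$

for some $n$ and some $f$ that is analytic near $U^n\times X$. By (1), such a representation then exists for every larger $n$.

Admissible functions are continuous and include the coordinates of $h$. They are closed under sums, products and the partial derivatives $\partial_k=\partial/\partial u_{-k}$. If $L\ge1$ bounds $\|\partial_xg\|$ on $U\times X$, the chain rule gives $|\partial_kF|\le C_FL^k$. Changing one entry at a time and using continuity, we obtain

$$|F(u)-F(v)|\le C_F\sum_{k\ge1}L^k|u_{-k}-v_{-k}|.\tag{5}$$

The set $\widehat U_T$ is a very thin part of $\overleftarrow U$, and $g$ may have been designed for $T$. Even so, some orbit stays away from the zeros of any given nonzero admissible function.

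**Lemma 2.** *If $F$ is admissible and not identically zero on $\overleftarrow U$, then $\inf_{t\in\mathbb Z}|F(w^t)|>0$ for some simple orbit $w$.*

**Proof.** Say that a simple orbit $w$ has *order* $\nu$ if $\inf_t|\Phi(w^t)|>0$ for some finite list $\Phi$ of partial derivatives of $F$ of orders at most $\nu$. We need an orbit of order $0$.

*Every simple orbit has some order.* Let $F(v)\ne0$ and let $u\in\overleftarrow U$ be arbitrary. For large $n$, $F$ is nonzero at the sequence that agrees with $v$ up to depth $n$ and with $u$ beyond. So $F$, with the entries of $u$ beyond depth $n$ held fixed, is a nonzero analytic function on $U^n$. One of its derivatives, possibly of order zero, is therefore nonzero at $u$. By compactness, finitely many derivatives of $F$ have no common zero in $\overleftarrow U$.

It remains to pass from a simple orbit $w$ of order $\nu\ge1$ to one of order $\nu-1$. Each derivative of order $\nu$ is a first derivative of one of order $\nu-1$. So there are a list $\Phi$ of derivatives of orders at most $\nu-1$, an integer $n\ge1$ and $c>0$ such that

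$$\max\{|\Phi(w^t)|,|\partial_1\Phi(w^t)|,\ldots,|\partial_n\Phi(w^t)|\}\ge c\qquad\text{for all }t.$$

*Charging the bad times.* Call $t$ *bad* if $|\Phi(w^t)|<c$. Put $\theta=5^{-n-2}$. For bad $t$, choose $k=k(t)\le n$ that maximizes $\theta^k|\partial_k\Phi(w^t)|$, and let $D_t=|\partial_k\Phi(w^t)|$. Then

$$D_t\ge\theta^nc,\qquad\sum_{k'<k}|\partial_{k'}\Phi(w^t)|\le2\theta D_t.\tag{6}$$

We charge $t$ to the time $t-k(t)$. At most $n$ bad times are charged to any one time.

*Moves.* Take $j\ge n+1$ so large that the array of $w$ vanishes for $i>p_j$, and put $\eta=5^{-p_j}$. For $q\in\{1,\ldots,n+1\}$, the *move $q$ at time $\tau$* sets $b_{p_j+q,\tau}=2$. By (2) and (4), it raises $w_\tau$ by $2\cdot5^{-q}\eta$, raises $w_{\tau-l}$ by at most $\frac25\,5^{-jl}\eta$, and leaves later entries alone. We make at most one move at each time. The result is a simple orbit whose entries are within $\eta$ of those of $w$. For large $j$ it satisfies $|\Phi|\ge c/2$ at all times that are not bad, by uniform continuity.

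Let $t$ be bad and charged to $\tau$. Suppose that $w'$ and $w''$ arise from the same moves before $\tau$, from moves $q'$ and $q''$ at $\tau$, and from arbitrary moves afterwards. Their entries differ:

- by at most $\eta$ at times after $\tau$;
- by $2(5^{-q'}-5^{-q''})\eta+o(\eta)$ at time $\tau$;
- by at most $5^{-jl}\eta$ at time $\tau-l$, for $l\ge1$.

Here $o(\eta)$ refers to $j\to\infty$ and is uniform in $t$ and in the moves. By (5), the entries before $\tau$ contribute $O(\sum_{l\ge1}L^{n+l}5^{-jl}\eta)=o(\eta)$ to $\Phi(w'^t)-\Phi(w''^t)$. For the other $k(t)$ entries we may use the derivatives at $w^t$ with error $o(\eta)$, because $\partial_1\Phi,\ldots,\partial_n\Phi$ are uniformly continuous. So by (6) we can fix $j$ such that always

$$\Big|\,|\Phi(w'^t)-\Phi(w''^t)|-2\,|5^{-q'}-5^{-q''}|\,\eta D_t\Big|\le3\theta\eta D_t.\tag{7}$$

If $q'\ne q''$, then $2|5^{-q'}-5^{-q''}|\ge40\theta$, so the two values of $\Phi$ are at least $37\theta\eta D_t$ apart.

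*Choosing the moves.* Fix $\tau_0$ and make moves at $\tau=\tau_0,\tau_0+1,\ldots$ in turn. For each $t$ charged to $\tau$, at most one move at $\tau$ gives $|\Phi|<18\theta\eta D_t$ at time $t$. There are $n+1$ moves and at most $n$ such $t$, so some move avoids all these inequalities. Make that move. By (7) with $q'=q''$, all later moves together change the value at time $t$ by at most $3\theta\eta D_t$.

The resulting orbit satisfies $|\Phi|\ge\min\{c/2,\,15\theta^{n+1}c\eta\}$ at all times $t\ge\tau_0+n$. Let $\tau_0\to-\infty$ along a subsequence on which the arrays converge pointwise. The limit is a simple orbit that satisfies the same bound at all times, so it has order $\nu-1$. ■

## 5 Error Compensation and the Non-Embedding Theorem

We measure the influence of the distant past on the state by

$$s_m=\max_{u\in\overleftarrow U}\ \dim\operatorname{span}\{\partial_kh(u):k>m\}.$$

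These integers are at most $N$ and do not increase with $m$. Fix $m\ge1$ with $s_m=s_{m+1}=:s$. There are depths $m+2\le k_1<\cdots<k_s$ and a coordinate projection $P:\mathbb R^N\to\mathbb R^s$ for which the admissible function

$$F=\det(P\partial_{k_1}h,\ldots,P\partial_{k_s}h)$$

is not identically zero. (If $s=0$, take $F=1$.) Let $w$ be given by Lemma 2, and put $u^*=w^0$. Then $F$ has no zero on the compact set

$$K=\text{closure of }\{r^iu^*:i\ge0\}\subset[0,\tfrac1{10}]^{\mathbb N}.$$

Near $K$, the entries at depths $k_1,\ldots,k_s$ can cancel exactly any small change made beyond depth $m$.

**Lemma 3.** *There are $\delta,C>0$ with the following property. Let $u,v\in\overleftarrow U$ lie within $\delta$ of the same point of $K$ and agree at depths $1,\ldots,m$. Then $v$ can be altered at depths $k_1,\ldots,k_s$ only, by at most $C|h(u)-h(v)|$ in each entry, to give a sequence $v'$ with $h(v')=h(u)$.*

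**Proof.** If $s=0$, then $h$ depends only on the entries at depths $1,\ldots,m$, and $v'=v$ works. Let $s\ge1$. By compactness it suffices to find a suitable neighbourhood and constant for each point of $K$.

Write a sequence as $(y,z)$, where $y\in U^s$ lists the entries at depths $k_1,\ldots,k_s$ and $z$ lists the rest. At a point $(y_0,z_0)\in K$, the vector $y_0$ is interior to $U^s$ and the matrix $\partial_yPh$ is invertible. This matrix is continuous in $(y,z)$. The inverse function theorem with a continuous parameter gives an open ball $B$ about $y_0$, a neighbourhood $V$ of $z_0$ that is a product of intervals, and an open ball $\Xi$ about $Ph(y_0,z_0)$, such that:

- $F\ne0$ on $B\times V$;
- $|y-y'|\le C|Ph(y,z)-Ph(y',z)|$ for $y,y'\in B$ and $z\in V$;
- for $(\xi,z)\in\Xi\times V$, the equation $Ph(y,z)=\xi$ has exactly one solution $y(\xi,z)\in B$.

The solution is continuous in $(\xi,z)$ and differentiable in each entry of $z$.

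Differentiate $\varphi(\xi,z)=h(y(\xi,z),z)$ with respect to an entry of $z$ at a depth greater than $m$. The result lies in $\operatorname{span}\{\partial_kh:k>m\}$ and is annihilated by $P$. That span has dimension at most $s$, and $P$ maps it onto $\mathbb R^s$ because $F\ne0$. So $P$ is injective on it, and the derivative is zero. Changing one entry at a time and using continuity, we see that $\varphi$ depends only on $\xi$ and the entries at depths $1,\ldots,m$.

Now let $u=(y_u,z_u)$ and $v=(y_v,z_v)$ lie in $(B\times V)\cap(Ph)^{-1}(\Xi)$ and agree at those depths. With $\xi=Ph(u)$, put $v'=(y(\xi,z_v),z_v)$. Then $h(v')=\varphi(\xi,z_v)=\varphi(\xi,z_u)=h(u)$, and $|y(\xi,z_v)-y_v|\le C|h(u)-h(v)|$. ■

Let $C_1=\max|\partial_{m+1}h|$. Choose $j$ afresh, so large that $\eta=5^{-p_j}$ and $\varepsilon=5^{-j}$ satisfy

$$\eta<\delta,\qquad2\varepsilon(1+sCC_1)<\tfrac14.\tag{8}$$

Let $I_k$ be the $p_j$-cell named by the digits of $u^*_{-k}$ in (4), and let $c_k$ be its centre. By Lemma 1(b), $I_k\subset T(I_{k+1})$.

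**Definition 2.** A sequence $v\in\overleftarrow U$ is a *draft* if:

- $Tv_{-k-1}=v_{-k}$ for $1\le k<m$, and $v_{-m}\in T(I_{m+1})$;
- $|v_{-k}-u^*_{-k}|\le\eta$ for $k\le m$;
- $|v_{-k}-c_k|\le\eta/4$ for $k>m$.

A draft need not be a history. We now turn it into one, in a continuum of ways, without changing its state.

**Lemma 4.** *For each draft $v$ there is a continuous map $e\mapsto u(e)$ from the binary sequences $e=(e_0,e_1,\ldots)$ to $\widehat U_T$ such that:*

*(a) $h(u(e))=h(v)$, $u(e)_{-k}=v_{-k}$ for $k\le m$, and $u(e)_{-k}$ is interior to $I_k$ for $k>m$;*

*(b) if $e$ and $e'$ first differ at index $i$, then $r^iu(e)$ and $r^iu(e')$ have the same value of $h$, agree at depths $1,\ldots,m$, and differ by at least $\varepsilon\eta$ at depth $m+1$.*

**Proof.** We modify $v$ in steps $i=0,1,\ldots$, and keep the name $v$ for the current sequence. Step $i$ settles the entry at depth $k=i+m+1$. We maintain the following conditions before that step:

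- the entries at depths below $k$ form an orbit segment, and $v_{-(k-1)}\in T(I_k)$;
- each entry at depth $k$ or more has been corrected at most $s$ times, each time by at most $2CC_1\varepsilon\eta$.

By (8), an unsettled entry at depth $k'$ is at distance less than $\eta/2-2\varepsilon\eta$ from $c_{k'}$.

Take the leftmost $(p_j+j)$-cell containing $v_{-k}$, and let $J_0,J_1$ be its two neighbours. They lie within $2\varepsilon\eta$ of $v_{-k}$, hence in the interior of $I_k$, and they are $\varepsilon\eta$ apart. By Lemma 1(b), each contains a preimage of $v_{-(k-1)}$. Replace $v_{-k}$ by the smallest such preimage in $J_{e_i}$, and call the result $\tilde v$.

The sequences $r^iv$ and $r^i\tilde v$ lie within $\eta<\delta$ of $r^iu^*$. They differ only at depth $m+1$, so their states differ by at most $2C_1\varepsilon\eta$. By Lemma 3, we can restore the state $h(r^iv)$ by correcting $\tilde v$ at depths $i+k_1,\ldots,i+k_s$, by at most $2CC_1\varepsilon\eta$ each. These depths exceed $k$, and a given depth occurs among them for at most $s$ values of $i$. The settled entry lies in $I_k\subset T(I_{k+1})$. So both conditions persist.

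Step $i$ preserves $h(r^iv)$ and the entries up to depth $i+m$. By (1), it therefore preserves $h(r^{i'}v)$ for every $i'\le i$. The sequences converge to a history $u(e)$, each entry of which depends on finitely many bits of $e$. Continuity of $h$ now gives (a) and (b). ■

Let $\widehat\lambda$ be the $\widehat T$-invariant probability measure on $\widehat U_T$ under which every entry has the Lebesgue distribution.

**Theorem 2. (Non-Embedding Theorem.)** *Let $T$ be the map of Section 3. Let $g$ be an analytic driven system on $U$ with the USP, of any finite dimension. Then there is an open dense set $O\subset\widehat U_T$ with $\widehat\lambda(O)=1$ such that every history in $O$ is merged with a continuum of other histories. In particular, $g$ does not causally embed $(U,T)$.*

**Proof.** For $u\in\widehat U_T$, put

$$u^\flat=(\ldots,c_{m+2},c_{m+1},u_{-m},\ldots,u_{-1}).$$

The sequence $(u^*)^\flat$ is a draft. Let $u^\circ$ be a history obtained from it by Lemma 4. Then $(u^\circ)^\flat=(u^*)^\flat$ and $h(u^\circ)=h((u^\circ)^\flat)$. By continuity and Lemma 4(a), every $u$ in some open neighbourhood $W\subset\widehat U_T$ of $u^\circ$ has these properties:

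- $u_{-m-1}\in I_{m+1}$, and $|u_{-k}-u^*_{-k}|\le\eta$ for $k\le m$;
- $u$ and $u^\flat$ lie within $\delta$ of $u^*$;
- $C|h(u)-h(u^\flat)|\le\eta/4$.

For such $u$, Lemma 3 turns $u^\flat$ into a draft with state $h(u)$. Lemma 4 then gives a continuum of histories with state $h(u)$ and last entry $u_{-1}$.

It follows that every history in the open set $O=\bigcup_{n\ge1}\widehat T^nW$ is merged with a continuum of others. Each nonempty open subset of $\widehat U_T$ contains a set $\{u:u_{-k}\in J\}$ with $J$ an open interval, so it has positive measure. The measure $\widehat\lambda$ is ergodic, being the natural extension of an ergodic measure. Hence $\widehat\lambda(O)=1$, and $O$ is dense. ■

An analytic observation of the input can be absorbed into $g$, so it does not help. The failure to embed also passes to any interval map whose restriction to a subinterval is an affine copy of $T$, since we may restrict the inputs of $g$ to that subinterval. One obtains such maps by altering the logistic map $4x(1-x)$ in an arbitrarily small neighbourhood of its fixed point $3/4$.

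The loss of histories is also visible in the Koopman operator. That of $\widehat T$ is unitary for every invariant probability measure, because $\widehat T$ is a homeomorphism.

**Corollary 1.** *Let $g$ be as in Theorem 2 and also SI-invertible. Then there is a $\widehat T$-invariant probability measure $\mu$ such that the Koopman operator $f\mapsto f\circ G_T$ on $L^2(Y_T,(H_2)_*\mu)$ is not surjective, and hence not unitary.*

**Proof.** Apply Lemma 4 to any draft. Let $e$ consist of independent fair bits, and let $e^{(i)}$ be $e$ with bit $i$ flipped. The pair $(r^iu(e),r^iu(e^{(i)}))$ lies in the compact set

$$R=\{(u,v)\in\widehat U_T^{\,2}:\ u_{-1}=v_{-1},\ h(u)=h(v),\ |u_{-m-1}-v_{-m-1}|\ge\varepsilon\eta\},$$

and its two components have the same law. Average the laws of these pairs over $0\le i<n$ and take a weak limit point as $n\to\infty$. This gives a probability measure on $R$ whose two marginals equal one invariant measure $\mu$. Its image under $\widehat T\times\widehat T$ has the same marginals and is carried by pairs of distinct merged histories. So $H_2$ is not injective on any set of full $\mu$-measure.

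Suppose that the Koopman operator were surjective. Then for every $n$, each coordinate function on $Y_T$ would agree almost everywhere with a function of $G_T^n$. Thus, on a set of full $\mu$-measure, $H_2(u)$ would determine every $H_2(r^nu)$. By SI-invertibility, $H_2(r^nu)$ determines $u_{-n-1}$. So $H_2$ would be injective on that set, a contradiction. ■

## 6 Smooth Driven Systems and Light Maps

We now show that analyticity cannot be weakened to smoothness in Theorem 2. Let $U\subset\mathbb R^d$ be any compact set and $T:U\to U$ any surjection. Let $\Gamma$ be the closure of its graph $\{(b,Tb):b\in U\}$.

**Definition 3.** The map $T$ is *light* if $\{b:(b,a)\in\Gamma\}$ is totally disconnected for every $a\in U$.

For continuous $T$, this says that the fibres are totally disconnected. The map of Section 3 is light by Lemma 1(c). So are the logistic map and the discontinuous Pomeau–Manneville map.

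Let $\Sigma$ be the set of $u\in\overleftarrow U$ with $(u_{-k-1},u_{-k})\in\Gamma$ for all $k$. It is compact, contains $\widehat U_T$, and satisfies $r\Sigma\subset\Sigma$. Let $X$ be the product of $U$ and the closed unit ball of $\mathbb R^{d+1}$. Consider

$$g(a,x)=(a,G(a,x)),\tag{9}$$

where $G:\mathbb R^d\times\mathbb R^{2d+1}\to\mathbb R^{d+1}$ is $C^\infty$ and $\|G\|_{C^1}\le\frac12$.

The first component of the state copies the input, and the second obeys a contraction. So $g$ is SI-invertible and has the USP. Its universal semi-conjugacy is $h_G(u)=(u_{-1},z_G(u))$, and

$$z_G(u)=G(u_{-1},h_G(ru)),\qquad\|h_G-h_{G'}\|_\infty\le2\|G-G'\|_\infty.\tag{10}$$

Call $G$ *steplike* if $\partial_xG=0$ on a neighbourhood of the compact set

$$K_G=\{(u_{-1},h_G(ru)):u\in\Sigma\}.$$

The next lemma lengthens the memory of a steplike system by one step.

**Lemma 5.** *Let $T$ be light, and let $G$ be steplike with $\|G\|_{C^1}<\frac12$. Let $E\subset\Sigma^2$ be a compact set of pairs $(u,v)$ with $u_{-1}=v_{-1}$ and $h_G(ru)\ne h_G(rv)$. Then there is a steplike $G'$, arbitrarily close to $G$ in any given $C^k$ norm, with $h_{G'}(u)\ne h_{G'}(v)$ for all $(u,v)\in E$.*

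**Proof.** Cover $K_G$ by finitely many products of open balls $A_\alpha\times B_\alpha$ on which $\partial_xG=0$. Let $x_\alpha$ be the centre of $B_\alpha$. By (10), each point of the slice $\{x:(a,x)\in K_G\}$ has the form $(b,G(b,x_\alpha))$ with $(b,a)\in\Gamma$. Since $T$ is light, $b$ is constant on a connected subset of the slice. That subset is then finite, and so is a point. Thus all slices are totally disconnected.

Let $x\ne x'$ lie in the slice over $a$. Split the slice into two disjoint compact sets that separate $x$ from $x'$. Take $\chi\in C_c^\infty(\mathbb R^{2d+1})$ equal to $1$ near one set and to $0$ near the other. By compactness, the slices over a small closed ball about $a$ miss the support of $\nabla\chi$. Take $\beta\in C_c^\infty(\mathbb R^d)$ supported in that ball, with $\beta(a)=1$. The product $\psi=\beta\chi$ separates $(a,x)$ from $(a,x')$, and $\partial_x\psi=0$ near $K_G$.

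Since $E$ is compact, finitely many such functions $\psi_1,\ldots,\psi_q$ suffice to separate $(u_{-1},h_G(ru))$ from $(v_{-1},h_G(rv))$ for all $(u,v)\in E$. Choose the cover again so that every $\partial_x\psi_l$ also vanishes on its members. Put

$$G'=G+\sum_l\psi_l\,t_l,\qquad t_l\in\mathbb R^{d+1}.$$

Let the $t_l$ be small. By (10) and the Lebesgue number lemma, for each $u\in\Sigma$ some member $A_\alpha\times B_\alpha$ contains both $(u_{-1},h_G(ru))$ and $(u_{-1},h_{G'}(ru))$. Hence $G'$ is steplike, and $z_{G'}(u)=G'(u_{-1},x_\alpha)$.

If $h_{G'}$ identifies a pair in $E$, it follows that for some $a,\alpha,\alpha',l$,

$$G'(a,x_\alpha)=G'(a,x_{\alpha'}),\qquad\psi_l(a,x_\alpha)\ne\psi_l(a,x_{\alpha'}).$$

Fix $\alpha,\alpha',l$ and all parameters except $t_l$. These conditions express $t_l\in\mathbb R^{d+1}$ as a smooth function of $a$ on an open subset of $\mathbb R^d$. The image of that function has measure zero. By Fubini's theorem, almost every small choice of $(t_1,\ldots,t_q)$ works. ■

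**Theorem 3. (Smooth Embedding Theorem.)** *Let $U\subset\mathbb R^d$ be compact and let $T:U\to U$ be a light surjection. Then some smooth SI-invertible driven system of dimension $2d+1$ with the USP causally embeds $(U,T)$.*

**Proof.** For $k,i\ge1$, let $E_{k,i}$ be the compact set of pairs in $\Sigma^2$ that agree at depths below $k$ and differ by at least $1/i$ at depth $k$. These sets contain all pairs of distinct points of $\Sigma$. Every $h_G$ separates the pairs in $E_{1,i}$. Also $r\times r$ maps $E_{k+1,i}$ into $E_{k,i}$. So Lemma 5 applies to $E_{k+1,i}$ once $E_{k,i}$ is separated.

List the nonempty sets with $k\ge2$ in order of increasing $k+i$. Start from $G_0=0$. At stage $n$, use Lemma 5 to obtain a steplike $G_n$ such that $h_{G_n}$ separates the $n$th set. Let $\gamma_n>0$ be the minimum of $|h_{G_n}(u)-h_{G_n}(v)|$ on that set. We can require

$$\|G_n-G_{n-1}\|_{C^n}\le2^{-n-3}\min\{1,\gamma_1,\ldots,\gamma_{n-1}\}.$$

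Then $G_n$ converges with all derivatives to a smooth $G$ with $\|G\|_{C^1}<\frac12$. By (10), the $n$th set stays separated by at least $\gamma_n/2$ at all later stages and in the limit. So $h_G$, and with it $H_2$, is a continuous injection on the compact set $\Sigma\supset\widehat U_T$. ■

In the limit $\partial_xG$ still vanishes on $K_G$. Therefore all $\partial_kh$ with $k\ge2$ vanish at every history, although the state determines the whole past. For an analytic system driven by the map of Section 3, Lemma 2 would force such derivatives to vanish identically.

## 7 Lipschitz Maps as Inputs

By Lemma 1(d), the map in Theorem 2 can miss being Lipschitz by an arbitrarily slowly growing factor. That factor cannot be removed. This follows from the standard counting argument of Sauer, Yorke and Casdagli [17], which we include for completeness.

**Proposition 1.** *Every Lipschitz surjection $T$ of a compact interval $U$ is causally embedded by an analytic SI-invertible driven system of dimension $4$ with the USP.*

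**Proof.** Let $\Lambda\ge2$ be a Lipschitz constant for $T$, and put $\rho=\Lambda^{-3}$. Let $f(a)=\sum_{i\ge0}\xi_ia^i/i!$, where the $\xi_i$ are independent and uniform in $[-1,1]^3$. Define

$$g(a,(b,z))=(a,\rho z+f(a)),$$

with $z$ in a sufficiently large closed ball. This system is SI-invertible and has the USP, and $h(u)=(u_{-1},z(u))$ with $z(u)=\sum_k\rho^{k-1}f(u_{-k})$.

For histories $u\ne v$ we have $z(u)-z(v)=\int f\,d\sigma$, where $\sigma=\sum_k\rho^{k-1}(\delta_{u_{-k}}-\delta_{v_{-k}})$. If $k$ is the first depth at which they differ, then $\sigma(\{u_{-k}\})>0$ because $\rho<\frac12$. So some moment of $\sigma$ is nonzero.

Let $E_{i,l}$ be the set of pairs whose $i$th moment has modulus at least $1/l$. Conditioning on all coefficients except $\xi_i$ gives $\Pr(|z(u)-z(v)|\le t)=O(t^3)$, uniformly on $E_{i,l}$.

Cover $\widehat U_T$ by $O(\Lambda^{4n})$ sets on each of which $u_{-n}$ varies by at most $\Lambda^{-4n}$. On each set $z$ varies by $O(\rho^n)$, uniformly in the $\xi_i$. Choose one pair of $E_{i,l}$ in each product of two such sets that meets $E_{i,l}$. A union bound shows that $z$ identifies some pair of $E_{i,l}$ with probability $O(\Lambda^{8n}\rho^{3n})=O(\Lambda^{-n})$. Let $n\to\infty$ and take the union over $i$ and $l$. Almost surely $h$ is injective on the compact set $\widehat U_T$. ■

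## 8 Conclusions

For homeomorphisms, causal embedding asks for no regularity of the driven system beyond continuity. For non-invertible maps, regularity can decide whether an embedding exists. Every light surjection of a compact subset of $\mathbb R^d$ is embedded by a smooth system of dimension $2d+1$, and every Lipschitz interval surjection by an analytic one. A nearly Lipschitz interval map is embedded by no finite-dimensional analytic system with the USP, so neither training nor enlarging a tanh network yields a faithful representation of its inverse limit.

The obstruction concerns recovery of the past. The map $G_T$ of Theorem 1 still exists and still forecasts the input. Three questions remain open. We have not treated piecewise analytic systems such as ReLU networks. We do not know whether Theorem 3 holds for continuous maps that are not light. Finally, Theorem 2 allows the partners of a typical history to lie in a null set, and we do not know whether the measure in Corollary 1 can always be taken to be $\widehat\lambda$.
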